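\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cum}{cum}
\newcommand{\dd}{\mathrm d}
\newcommand{\X}{\mathbb X}
\newcommand{\Q}{\mathbb Q_n}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\bS}{\mathbf\Sigma}
\newcommand{\G}{\mathbf G}
\newcommand{\bC}{\mathbf C}
\newcommand{\M}{\mathcal M}
\newcommand{\OP}{O_{\mathcal P}}
\allowdisplaybreaks

\title[Selection among equivalent SEMs for diffusion processes]{Minimax rate of model selection among covariance-equivalent structural equation models for diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

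\begin{document}
\begin{abstract}
Kusano and Uchida showed that the quasi-Akaike information criterion (QAIC) for structural equation models of diffusion processes discards every model with a wrong covariance structure. We determine how much more a selection rule can achieve. The latent coordinates are assumed to be independent scalar diffusions with unknown, dissipative, Lipschitz drifts of integer smoothness $\beta\geq1$. The candidates that fit the covariance are assumed to be identifiable, to share their unique variances, and to have two disjoint full-rank sets of indicators. Two models that differ in the direction of a path are the basic example. On a fixed time interval, no rule can consistently distinguish such models. As the time span $T$ grows, the minimax separation rate is exactly $T^{-\beta/(4\beta+2)}$, where separation is the $L^2$ distance of the relevant drifts from Ornstein--Uhlenbeck drifts with a common slope. The lower bound holds even for continuous observation. Under the usual sampling condition $nh_n^2\to0$ and with $\beta$ known, it is attained by adding an explicit penalty to the QAIC.
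\end{abstract}
\maketitle

\section{Introduction}
We study the limits of model selection in structural equation modeling (SEM) with latent variables for diffusion processes. We begin with the models. As in Kusano and Uchida \cite{KU}, Model $m\in\{1,\dots,M\}$ divides a $p$-dimensional observable process $\X_t$ into two subvectors and postulates
\begin{align*}
\X_{1,t}=\mathbf\Lambda_{1}\xi_t+\delta_t,\qquad
\X_{2,t}=\mathbf\Lambda_{2}\eta_t+\varepsilon_t,\qquad
\eta_t=\mathbf B\eta_t+\mathbf\Gamma\xi_t+\zeta_t,
\end{align*}
where $\mathbb I-\mathbf B$ is non-singular. The division may depend on $m$. Throughout, the coordinates of $\xi$, $\zeta$, $\delta$ and $\varepsilon$ are mutually independent scalar diffusions with constant positive diffusion coefficients and unknown drifts. This is a restriction of \cite{KU}, where dependence within each of the four vectors is allowed. Solving for $\eta_t$ and dividing each latent coordinate by its diffusion coefficient, we write Model $m$ as
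\begin{align}
\X_t=\G_m(\theta_m)Z_t+\mathbf S_m(\theta_m)N_t. \label{model}
\end{align}
Here $Z_t\in\mathbb R^{k_m}$ is the standardized $(\xi_t,\zeta_t)$, $N_t\in\mathbb R^p$ is the standardized $(\delta_t,\varepsilon_t)$, and $\mathbf S_m$ is diagonal and positive definite. The parameter $\theta_m$ lies in a compact set $\Theta_m\subset\mathbb R^{q_m}$, on which $\G_m$ and $\mathbf S_m$ are Lipschitz. The covariance structure of Model $m$ is $\bS_m=\G_m\G_m^\top+\mathbf S_m^2$. We denote the true volatility matrix of $\X$ by $\bS_0$ and put
\begin{align*}
\M=\bigl\{m:\ \bS_m(\theta_{m,0})=\bS_0\ \text{for some}\ \theta_{m,0}\in\Theta_m\bigr\}.
\end{align*}
The data are $(\X_{ih_n})_{0\leq i\leq n}$, and $T=nh_n$.

SEM for diffusion processes was introduced by Kusano and Uchida \cite{KU22}. In \cite{KU} they proposed the quasi-Akaike information criterion (QAIC) and proved that it selects a member of $\M$ with probability tending to one, both for fixed $T$ (their Theorem 2) and for $T\to\infty$ with $nh_n^2\to0$ (their Theorem 4). Schwarz-type criteria also remove overfitted models; see \cite{KU26} and the references there. These criteria compare covariance structures. However, $\M$ often contains models with incompatible interpretations. If one factor drives another, the model with the arrow reversed can have the same covariance structure and the same number of parameters, and then the two values of the QAIC agree for every sample. This is the problem of equivalent models; see MacCallum et al.\ \cite{Mac}.

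Two classical sources of information can break such a tie. The first is non-Gaussianity of the marginal law; see Comon \cite{Comon}, Shimizu et al.\ \cite{Shimizu} for latent factors, and Zhang et al.\ \cite{Zhang} for measurement errors. The second is a difference between autocorrelation functions; see Belouchrani et al.\ \cite{SOBI}. Hyv\"arinen \cite{Hyv} separated sources by lagged fourth cumulants. Identifiability results in continuous time were obtained by Schell and Oberhauser \cite{SO} and Wang et al.\ \cite{Wang}. The closest quantitative work that we know is Sokol et al.\ \cite{Sokol}, who studied noiseless mixtures of nearly Gaussian i.i.d.\ sources along a fixed contamination direction and found a transition at $n^{-1/2}$. Auddy and Yuan \cite{AY} gave minimax rates for estimating a mixing matrix from i.i.d.\ data, and Brutsche and Rohde \cite{BR} studied minimax tests on the drift of a directly observed diffusion. We know of no earlier minimax separation rate for equivalent models of latent diffusions.

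In this paper, we find that rate. We define a distance $\rho_m$ which vanishes exactly when Model $m$ can generate the law of $\X$. Under the assumptions of Section 2, with drifts of smoothness $\beta$, the results are as follows.
\begin{itemize}
\item For fixed $T$, Theorem 2 of \cite{KU} cannot be extended to any member of $\M$ without also discarding that model when it is true.
\item For $T\to\infty$, if $\M$ contains structurally different models, then in the worst case no rule does appreciably better than guessing when $\rho_m$ is a small multiple of
\begin{align*}
r_T=T^{-\frac{\beta}{4\beta+2}}.
\end{align*}
\item If also $nh_n^2\to0$, a penalized QAIC selects a model with $\rho_m=O_p(r_T)$, uniformly in the drifts.
\end{itemize}
For the smoothness $\beta=4$ used in \cite{KU}, the rate is $T^{-2/9}$. Neither classical source of information gives a polynomial rate by itself: autocovariances can fail completely, and independent draws from the marginal law give at best a logarithmic rate.

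The upper bound rests on an inequality (Lemma \ref{key}) which controls a small nonlinearity of a drift by the fourth cumulants of four consecutive increments. Its proof borrows reflection positivity \cite{GJ} and the semigroup square function \cite{Stein}. The lower bound uses a rapidly oscillating drift, familiar from inference for multiscale diffusions \cite{PPS}, and a filtering estimate (Lemma \ref{filter}) showing that the unique factors hide its first-order effect.

Section 2 gives the notation and assumptions, and Section 3 states the results. Section 4 treats the direction of a path between two factors. The theorems are proved in Section 5. The Appendix contains the proofs of a preliminary lemma and of the propositions.

\section{Notation and assumptions}
For a vector, matrix or array, $|\cdot|$ is the Euclidean norm, and $A^+$ is the Moore--Penrose inverse of a matrix $A$. For positive definite $Q$ and $\bS$, let
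\begin{align*}
\mathrm F(Q,\bS)=\log\det\bS-\log\det Q+\tr(\bS^{-1}Q)-p\geq0.
\end{align*}
Let $\Q=T^{-1}\sum_{i=1}^n(\X_{ih_n}-\X_{(i-1)h_n})^{\otimes2}$. Up to a term common to all models, the criterion of \cite{KU} is
\begin{align*}
\mathrm{QAIC}(m)=n\min_{\theta\in\Theta_m}\bigl\{\log\det\bS_m(\theta)+\tr\bigl(\bS_m(\theta)^{-1}\Q\bigr)\bigr\}+2q_m,
\end{align*}
and $\hat\theta_{m,n}$ denotes a minimizer. For $m\in\M$, we write $\G_{m,0}=\G_m(\theta_{m,0})$.

Fix an integer $\beta\geq1$ and $K\geq2$. Let $\mathcal B$ be the set of $b\in C^\beta(\mathbb R)$ such that, for all $x$,
\begin{align*}
|b(0)|\leq K,\quad |b'(x)|\leq K,\quad |b^{(j)}(x)|\leq K(1+|x|)^K\ \ (2\leq j\leq\beta),\quad xb(x)\leq K-x^2/K.
\end{align*}
The diffusion with drift $b\in\mathcal B$ and unit diffusion coefficient is reversible with respect to the probability density $\pi\propto\exp(2\int_0^xb)$. Let $\mu$ and $v$ be the mean and variance of $\pi$, let $\bar x=x-\mu$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\pi)$. Set
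\begin{align*}
\alpha=\frac1{2v},\qquad g=b+\alpha\bar x,\qquad \varrho=\|g\|.
\end{align*}
Integration by parts gives $\langle b,1\rangle=0$ and $\langle b,\bar x\rangle=-1/2$. Hence $g$ is orthogonal to $1$ and $\bar x$, and $\varrho$ is the distance from $b$ to the affine functions. A subscript $l$ indicates that these objects belong to $Z^{(l)}$.

The matrix $\bS_0$ is fixed and $\M$ is non-empty. Our assumptions are the following.
\begin{enumerate}
\item[\textbf{[A]}] The coordinates of $Z$ and $N$ are independent diffusions with unit diffusion coefficients, drifts in $\mathcal B$, and non-random initial values in $[-K,K]$.
\item[\textbf{[B1]}] There is $\chi>0$ such that $\mathrm F(\bS_0,\bS_m(\theta))\geq\chi|\theta-\theta_{m,0}|^2$ for all $m\in\M$ and $\theta\in\Theta_m$.
\item[\textbf{[B2]}] For $m\in\M$, $k_m=k$ and $\mathbf S_m(\theta_{m,0})=\mathbf S_0$ do not depend on $m$. There is a known partition $\{1,\dots,p\}=J_1\cup J_2$ such that, for $j=1,2$ and $m\in\M$, the rows of $\G_{m,0}$ indexed by $J_j$ have rank $k$.
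\item[\textbf{[C]}] $T=nh_n\to\infty$ and $nh_n^2\to0$.
\end{enumerate}
\begin{remark}
For $\beta\geq4$, \textbf{[A]} implies the regularity and ergodicity assumptions of \cite{KU}. Condition \textbf{[B1]} is their identifiability condition, and \textbf{[C]} is their ergodic sampling scheme. Condition \textbf{[B2]} holds when the members of $\M$ have the same measurement part, with two pure indicators for each factor.
\end{remark}

For $m_0\in\M$, let $\mathcal P_{m_0}$ be the set of all mechanisms \eqref{model} with $m=m_0$ and $\theta_m=\theta_{m_0,0}$ that satisfy \textbf{[A]}. Put $\mathcal P=\bigcup_{m_0\in\M}\mathcal P_{m_0}$. We use the same symbol $\PP$ for a mechanism and its probability measure. We write $Y_n=\OP(a_n)$ if
\begin{align*}
\lim_{y\to\infty}\limsup_{n\to\infty}\sup_{\PP\in\mathcal P}\PP(|Y_n|>ya_n)=0.
\end{align*}
Unless stated otherwise, $c$ and $C$ are positive constants which depend only on $\beta$, $K$, $\bS_0$, the models and the partition.

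\section{Selection among equivalent models}
Let $\PP\in\mathcal P_{m_0}$ and $m\in\M$. By \textbf{[B2]}, the matrices $\G_{m,0}$ and $\G_{m_0,0}$ have full column rank and $\G_{m,0}\G_{m,0}^\top=\G_{m_0,0}\G_{m_0,0}^\top$. Thus $\G_{m_0,0}=\G_{m,0}O$ for a unique orthogonal matrix $O$, and
\begin{align*}
\X_t=\G_{m,0}(OZ_t)+\mathbf S_0N_t.
\end{align*}
We say that $m$ and $m_0$ have the \emph{same structure} if $O$ is a signed permutation matrix. Let $M_*$ be the number of different structures in $\M$.

Link two columns of $O$ if some row is non-zero in both. The connected components with at least two elements are called \emph{blocks}. There are no blocks exactly when $m$ and $m_0$ have the same structure. Define
\begin{align}
\rho_m(\PP)^2=\sum_{\text{blocks }\mathcal I}\ \min_{a\geq0}\ \sum_{l\in\mathcal I}\int\bigl\{b_l(x)+a(x-\mu_l)\bigr\}^2\pi_l(x)\dd x, \label{rho}
\end{align}
and put $\rho_m(\PP)=\infty$ for $m\notin\M$. Thus $\rho_m$ measures how far the coordinates mixed by $O$ are from Ornstein--Uhlenbeck (OU) processes with a common slope. Its zero set is the correct one.

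\begin{proposition}\label{zero}
Assume \textbf{[B1]} and \textbf{[B2]}, and let $\PP\in\mathcal P$. Then $\rho_m(\PP)=0$ if and only if Model $m$ generates the same law of $(\X_t)_{t\geq0}$ with latent processes satisfying \textbf{[A]} for some value of $K$.
\end{proposition}

In the non-ergodic case, Girsanov's theorem rules out any improvement of the elimination property of the QAIC.

\begin{proposition}\label{fixed}
Let $T$ be fixed, let $m\in\M$, and let $\tilde m_n$ be any selection rules. If $\PP(\tilde m_n=m)\to0$ for one $\PP\in\mathcal P$, then $\PP'(\tilde m_n=m)\to0$ for every $\PP'\in\mathcal P_m$ with the same value of $\X_0$.
\end{proposition}

Our first main result gives the limit in the ergodic case.

\begin{theorem}\label{lower}
Assume \textbf{[B1]}, \textbf{[B2]} and $M_*\geq2$. For every $\kappa>0$ there is $c_\kappa>0$ such that, for all sufficiently large $T$,
\begin{align*}
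\inf_{\tilde m}\sup_{\PP\in\mathcal P}\PP\bigl(\rho_{\tilde m}(\PP)\geq c_\kappa r_T\bigr)\geq1-\frac1{M_*}-\kappa.
\end{align*}
The infimum is over all possibly randomized rules based on the continuous path $(\X_t)_{0\leq t\leq T}$. The rules may depend on $\bS_0$, $\beta$ and $K$.
\end{theorem}

Note that $1-1/M_*$ is the error probability of choosing a structure at random.

Next, we construct a criterion which attains this bound. For $j=1,2$, define the $k_m\times p$ matrix $\mathbf R_{j}(\theta)$ by $\mathbf R_j(\theta)x=(\G_m(\theta)_{J_j})^+x_{J_j}$, where the subscript $J_j$ selects rows. For $m\in\M$, let
\begin{align*}
U_t=\mathbf R_1(\theta_{m,0})\X_t,\qquad V_t=\mathbf R_2(\theta_{m,0})\X_t.
\end{align*}
These are two measurements of $OZ_t$ with independent errors. For a process $Y$, a lag $t\in(0,1]$ and $\lambda\in\mathbb R$, define the increments pointing away from time $0$ by
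\begin{align*}
I_{\pm j}Y=t^{-1/2}\bigl\{Y_{\pm jt}-(1-\lambda t)Y_{\pm(j-1)t}\bigr\},\qquad j=1,2.
\end{align*}
Under the stationary version of $\PP$, indexed by $\mathbb R$, set
\begin{align*}
\bC_0(u,w)_{ij}&=\E\bigl[e^{\mathrm iuU_0^{(i)}+\mathrm iwV_0^{(j)}}\bigr]-\E\bigl[e^{\mathrm iuU_0^{(i)}}\bigr]\E\bigl[e^{\mathrm iwV_0^{(j)}}\bigr],\\
\bC_2(t,\lambda)_{ij}&=\cum\bigl(I_{-1}U^{(i)},I_1V^{(j)}\bigr),\\
\bC_4(t,\lambda)_{ijj'j''}&=\cum\bigl(I_{-2}U^{(i)},I_{-1}V^{(j)},I_1V^{(j')},I_2V^{(j'')}\bigr),
\end{align*}
where $\cum$ is the joint cumulant. Let $|\cdot|_*$ be the sum of the moduli of the entries with $i\neq j$. For $\tau\in(0,1]$, let $\mathcal T(\tau)=\{\tau,2\tau,4\tau,\dots\}\cap(0,1]$ and
\begin{align}
D_m(\tau)=\iint|\bC_0(u,w)|_*e^{-u^2-w^2}\dd u\dd w+\sum_{t\in\mathcal T(\tau)}\frac1t\sum_{\lambda=0}^4\bigl\{|\bC_2(t,\lambda)|_*+|\bC_4(t,\lambda)|_*\bigr\}. \label{D}
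\end{align}

Let $\tau_n=h_n\lceil T^{-1/(2\beta+1)}/h_n\rceil$. For every $m\in\{1,\dots,M\}$, we define $\hat D_{m,n}$ as the sample version of $D_m(\tau_n)$. That is, $\mathbf R_j(\hat\theta_{m,n})$ is used in $U$ and $V$, cumulants are written as polynomials in moments, and each expectation is replaced by the average over the time shifts $s\in h_n\mathbb Z\cap[3,T-2]$. Finally, let $\hat m_n$ minimize
\begin{align}
\mathrm{QAIC}(m)+r_T^{-2}\hat D_{m,n} \label{crit}
\end{align}
over $m\in\{1,\dots,M\}$. This rule uses $\beta$ and the partition, but not $K$ or $\bS_0$.

\begin{theorem}\label{upper}
Assume \textbf{[B1]}, \textbf{[B2]} and \textbf{[C]}. For every $\kappa>0$ there is $C_\kappa>0$ such that
\begin{align*}
\limsup_{n\to\infty}\sup_{\PP\in\mathcal P}\PP\bigl(\rho_{\hat m_n}(\PP)>C_\kappa r_T\bigr)\leq\kappa.
\end{align*}
In particular, for each $\PP\in\mathcal P$, the probability of selecting a model which cannot generate the law of $\X$ tends to zero.
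\end{theorem}

\begin{remark}
Theorems \ref{lower} and \ref{upper} match without logarithmic factors. The exponent of $r_T$ is less than $1/4$ for every $\beta$, so smoothness never brings the rate close to the parametric drift rate $T^{-1/2}$.
\end{remark}

The last result shows that neither autocovariances nor independent draws from the marginal law suffice for a polynomial rate.

\begin{proposition}\label{classical}
Assume \textbf{[B1]}, \textbf{[B2]} and $M_*\geq2$.
\begin{enumerate}
\item[(a)] There are mechanisms $\PP_1,\dots,\PP_{M_*}\in\mathcal P$, one for each structure, under which $\X$ has the same mean and covariance functions, although $\rho_m(\PP_j)>0$ whenever $m$ does not have the $j$-th structure.
\item[(b)] If the data are instead $n$ independent draws from the stationary marginal law of $\X$, then the bound of Theorem \ref{lower} holds for large $n$ with $(\log n)^{-\beta/2}$ in place of $r_T$.
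\end{enumerate}
\end{proposition}

\section{Example}
\subsection{True model}
Let $p=4$. A factor $F_1$ has the indicators $\X^{(1)}$ and $\X^{(2)}$, and a factor $F_2$ has the indicators $\X^{(3)}$ and $\X^{(4)}$. In the true model, $F_1$ is exogenous and $F_{2,t}=\gamma F_{1,t}+\zeta_t$ with $\gamma>0$. For instance, $F_1$ may be a world market factor and $F_2$ a national one, as in the introduction of \cite{KU}.

\subsection{Competing models}
Model 1 has the path $F_1\to F_2$, and Model 2 has the path $F_2\to F_1$. We parametrize both by $\theta=(a_1,a_2,\sigma_1,\sigma_2,r,s_1,\dots,s_4)$, which ranges over a compact box with positive coordinates and $r<1$. With $\bar r=\sqrt{1-r^2}$, let $\mathbf S_1=\mathbf S_2=\Diag(s_1,\dots,s_4)$ and
\begin{align*}
\mathbf\Lambda=\begin{pmatrix}\sigma_1&a_1\sigma_1&0&0\\0&0&\sigma_2&a_2\sigma_2\end{pmatrix}^{\!\top},\qquad
\G_1=\mathbf\Lambda\begin{pmatrix}1&0\\r&\bar r\end{pmatrix},\qquad
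\G_2=\mathbf\Lambda\begin{pmatrix}r&\bar r\\1&0\end{pmatrix}.
\end{align*}
Then $\bS_1(\theta)=\bS_2(\theta)$ for all $\theta$, so that $\mathrm{QAIC}(1)=\mathrm{QAIC}(2)$ identically. The parameter is recovered from $\bS=\bS_1(\theta)$ by
\begin{align*}
a_1=\frac{\bS_{23}}{\bS_{13}},\quad a_2=\frac{\bS_{14}}{\bS_{13}},\quad \sigma_1^2=\frac{\bS_{12}}{a_1},\quad\sigma_2^2=\frac{\bS_{34}}{a_2},\quad r=\frac{\bS_{13}}{\sigma_1\sigma_2},
\end{align*}
after which the diagonal gives the $s_i$. This inverse is Lipschitz on the compact image. Since $\mathrm F(\bS_0,\bS)\geq c|\bS-\bS_0|^2$ on compact sets of positive definite matrices, \textbf{[B1]} holds. Condition \textbf{[B2]} holds with $J_1=\{1,3\}$ and $J_2=\{2,4\}$.

\subsection{The direction of the path}
For $m_0=1$ and $m=2$, all entries of $O=\bigl(\begin{smallmatrix}r&\bar r\\\bar r&-r\end{smallmatrix}\bigr)$ are non-zero. The $l$-th integral in \eqref{rho} equals $\varrho_l^2+v_l(a-\alpha_l)^2$, and therefore
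\begin{align*}
\rho_2^2=\varrho_1^2+\varrho_2^2+\frac{(\alpha_1-\alpha_2)^2}{2(\alpha_1+\alpha_2)}.
\end{align*}
The direction is thus identifiable unless $F_1$ and $\zeta$ are OU processes with the same slope. For $\beta=4$, the minimax separation from this case is of order $T^{-2/9}$. Under \textbf{[C]} we have $T=o(\sqrt n)$, so this is of larger order than $n^{-1/9}$, although $\theta$ is estimated at the rate $n^{-1/2}$.

\section{Proof}
In Lemmas \ref{basic}--\ref{key}, $Z$ is a scalar diffusion $\dd Z_t=b(Z_t)\dd t+\dd W_t$ with $b\in\mathcal B$. Its generator is $\mathcal L=\frac12\partial^2+b\partial$, its semigroup is $P_t$, and its transition density is $p_t$. For $u\in L^2(\pi)$, let $\nu_u$ be the spectral measure of $u$ for $-\mathcal L$. Let $\mathcal U$ be the set of $u\in C^1(\mathbb R)$ with bounded derivative and $\langle u,1\rangle=0$. For $u\in\mathcal U$, we have $\|u'\|^2=2\int\omega\,\nu_u(\dd\omega)$.

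\begin{lemma}\label{basic}
The following hold uniformly in $b\in\mathcal B$.
\begin{enumerate}
\item[(a)] $ce^{-Cx^2}\leq\pi(x)\leq Ce^{-cx^2}$. Hence $|\mu|+\varrho\leq C$, $\alpha\geq c$ and $\bar\alpha:=\sup_{b\in\mathcal B}\alpha<\infty$. Moreover, $\sup_t\E_x|Z_t|^{2j}\leq C_j(1+x^{2j})$ for $j\in\mathbb N$.
\item[(b)] $\|(1+|x|)u\|\leq C\|u'\|$ for $u\in\mathcal U$. In particular, the spectral gap of $-\mathcal L$ is at least a constant $\omega_0>0$.
\item[(c)] $P_s\mathcal U\subset\mathcal U$, and $|(P_su)'-P_su'|\leq(e^{Ks}-1)P_s|u'|$ for $u\in\mathcal U$.
\item[(d)] $\int\omega^\beta\nu_f(\dd\omega)\leq C$ for $f=b+a\bar x$ with $0\leq a\leq\bar\alpha$.
\item[(e)] $\|p_1(x,\cdot)/\pi\|\leq C$ for $|x|\leq K$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{appbasic}.
\end{proof}

\begin{lemma}\label{coercive}
Let $Au=u'+gu$. For $u\in\mathcal U$ and $0\leq s\leq1$,
\begin{align*}
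\|u'\|\leq C\|Au\|,\qquad \|P_sAu-AP_su\|\leq C\sqrt s\,\|u'\|.
\end{align*}
\end{lemma}
\begin{proof}
Put $\psi=\sqrt\pi$ and $w=u\psi$. Since $\psi'=b\psi$, we have $(Au)\psi=w'+\alpha\bar xw$, so that
\begin{align}
\|Au\|^2=\int\bigl(w'^2+\alpha^2\bar x^2w^2-\alpha w^2\bigr)\dd x. \label{osc}
\end{align}
This is the quadratic form of a harmonic oscillator on $L^2(\dd x)$ with eigenvalues $0,2\alpha,4\alpha,\dots$ and normalized ground state $\phi\propto e^{-\alpha\bar x^2/2}$. Let $\vartheta=\int\phi\psi\,\dd x$. Lemma \ref{basic} (a) gives $\vartheta\geq c$. As $\int w\psi\,\dd x=0$, we have $(\int w\phi\,\dd x)^2\leq(1-\vartheta^2)\|u\|^2$, and hence
\begin{align*}
\|Au\|^2\geq2\alpha\vartheta^2\|u\|^2.
\end{align*}
Inserting this in \eqref{osc} gives $\int\{w'^2+(1+x^2)w^2\}\dd x\leq C\|Au\|^2$. The first inequality follows from $u'\psi=w'-bw$.

For the second, write
\begin{align*}
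P_sAu-AP_su=\{P_su'-(P_su)'\}+\{P_s(gu)-gP_su\}.
\end{align*}
The first term has norm at most $Cs\|u'\|$ by Lemma \ref{basic} (c). Since $g$ is Lipschitz, the square of the second term at $x$ is at most
\begin{align*}
\E_x|g(Z_s)-g(x)|^2\,P_s(u^2)(x)\leq Cs(1+x^2)P_s(u^2)(x).
\end{align*}
By the symmetry of $P_s$ and Lemma \ref{basic} (a), (b), its $\pi$-integral is at most $Cs\langle u^2,P_s(1+x^2)\rangle\leq Cs\|u'\|^2$.
\end{proof}

For stationary $Z$, define
\begin{align*}
c_2(t,\lambda)=\cum(I_{-1}Z,I_1Z),\qquad c_4(t,\lambda)=\cum(I_{-2}Z,I_{-1}Z,I_1Z,I_2Z),
\end{align*}
and let $\lambda_t(a)=(1-e^{-at})/t\in[0,a]$.

\begin{lemma}\label{key}
\begin{enumerate}
\item[(a)] For $0\leq a\leq\bar\alpha$ and $0<t\leq1$,
\begin{align*}
c\|b+a\bar x\|^2-Ct^\beta\leq t^{-1}c_2(t,\lambda_t(a))\leq\|b+a\bar x\|^2.
\end{align*}
\item[(b)] There is a constant $\varrho_*>0$ such that, if $\varrho\leq\varrho_*$, then for all $\tau\in(0,1]$,
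\begin{align*}
\varrho^2\leq C\sum_{t\in\mathcal T(\tau)}t^{-1}|c_4(t,\lambda_t(\alpha))|+C\tau^\beta.
\end{align*}
\end{enumerate}
\end{lemma}
\begin{proof}
Both cumulants are unchanged when $Z$ is centered, so we write $I_j=I_j(Z-\mu)$. Let $f=b+a\bar x$ and $\lambda=\lambda_t(a)$. Variation of constants gives
\begin{align}
\sqrt t\,I_1=\int_0^te^{-a(t-s)}\{\dd W_s+f(Z_s)\dd s\}. \label{voc}
\end{align}
Thus $\E[I_1|Z_0]=\sqrt t\,f_t(Z_0)$, where
\begin{align*}
f_t=\frac1t\int_0^te^{-a(t-s)}P_sf\,\dd s=\Phi_t(-\mathcal L)f,\qquad \Phi_t(\omega)=\frac1t\int_0^te^{-a(t-s)-\omega s}\dd s.
\end{align*}
The multiplier satisfies
\begin{align}
e^{-(a+\omega)t}\leq\Phi_t(\omega)\leq\min\{1,(\omega t)^{-1}\}. \label{mult}
\end{align}
By reversibility and the Markov property, $(I_1,I_2)$ and $(I_{-1},I_{-2})$ are independent and identically distributed given $Z_0$. Hence $c_2=t\|f_t\|^2$. Part (a) follows from \eqref{mult} and the bound $\nu_f((1/t,\infty))\leq Ct^\beta$ supplied by Lemma \ref{basic} (d).

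For (b), take $a=\alpha$, so that $f=g$ and $g_t\in\mathcal U$. Let $\Psi(Z_0)=\E[I_1I_2|Z_0]$. Since $\E[I_2|Z_0]=\sqrt t\,P_tg_t(Z_0)$, the same conditional independence yields
\begin{align}
c_4=\|\Psi\|^2-\langle\Psi,1\rangle^2-t^2\|g_t\|^2\|P_tg_t\|^2-t^2\langle g_t,P_tg_t\rangle^2. \label{RP}
\end{align}

First, we bound the subtracted terms. The Markov property gives
\begin{align}
\Psi(Z_0)=\E[\sqrt t\,I_1g_t(Z_t)|Z_0], \label{Psi}
\end{align}
and so $\langle\Psi,1\rangle=\langle\bar x,g_t\rangle-e^{-\alpha t}\langle\bar x,P_tg_t\rangle$. For every $s>0$ we have $P_s\bar x=e^{-\alpha s}\bar x+sg_s$. As $g$ is orthogonal to $\bar x$,
\begin{align*}
\langle\bar x,P_sg\rangle=s\langle g_s,g\rangle\in[0,s\varrho^2].
\end{align*}
It follows that $|\langle\Psi,1\rangle|\leq2t\varrho^2$. Together with $\|g_t\|\leq\varrho$, \eqref{RP} gives
\begin{align}
c_4\geq\|\Psi\|^2-6t^2\varrho^4. \label{c4}
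\end{align}

Next, we bound $\|\Psi\|$ from below. For $u\in\mathcal U$, the Clark--Ocone formula reads
\begin{align*}
u(Z_t)=P_tu(Z_0)+\int_0^t(P_{t-s}u)'(Z_s)\dd W_s.
\end{align*}
With $u=g_t$, \eqref{voc} and \eqref{Psi} imply
\begin{align*}
\Psi=\int_0^te^{-\alpha(t-s)}P_sAP_{t-s}g_t\,\dd s.
\end{align*}
By Lemma \ref{coercive} and $\|(P_{t-s}g_t)'\|\leq\|g_t'\|$, replacing $P_sAP_{t-s}$ by $AP_t$ changes this integral by at most $Ct^{3/2}\|g_t'\|$ in norm. The first inequality of Lemma \ref{coercive} then gives
\begin{align*}
\|\Psi\|^2\geq ct^2\|(P_tg_t)'\|^2-Ct^3\|g_t'\|^2.
\end{align*}
Using \eqref{mult} and \eqref{c4}, we obtain constants $c',C'>0$ such that
\begin{align}
\frac{c_4(t,\lambda_t(\alpha))}{t}\geq\int\Bigl[c'\omega te^{-4\omega t}-C't\min\Bigl\{\omega t,\frac1{\omega t}\Bigr\}\Bigr]\nu_g(\dd\omega)-6t\varrho^4. \label{scale}
\end{align}

Finally, we sum over the lags. Fix $t_0\in(0,1]$ with $16C't_0\leq c'e^{-4}$. If $\tau>t_0$, the assertion follows from $\varrho\leq C$. Otherwise, let $\sum'$ denote the sum over $t\in\mathcal T(\tau)$ with $t\leq t_0$. For $0<\omega\leq1/\tau$, one of these lags lies in $(y/2,y]$, where $y=\min\{t_0,1/\omega\}$. Hence
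\begin{align*}
{\sum}'\omega te^{-4\omega t}\geq\tfrac12e^{-4}\min\{\omega t_0,1\}\qquad(0<\omega\leq1/\tau).
\end{align*}
For every $\omega>0$, summation of geometric series gives
\begin{align*}
{\sum}'t\min\Bigl\{\omega t,\frac1{\omega t}\Bigr\}\leq4t_0\min\{\omega t_0,1\}.
\end{align*}
The measure $\nu_g$ has mass $\varrho^2$ and is supported in $[\omega_0,\infty)$. By \eqref{scale} and Lemma \ref{basic} (d),
\begin{align*}
{\sum}'\frac{c_4(t,\lambda_t(\alpha))}t\geq c\,\nu_g([0,1/\tau])-C\nu_g((1/\tau,\infty))-12\varrho^4\geq c\varrho^2-C\tau^\beta-12\varrho^4.
\end{align*}
Choosing $\varrho_*^2=c/24$ proves (b).
\end{proof}

We now return to the vector model \eqref{model}.

\begin{lemma}\label{population}
Assume \textbf{[B1]} and \textbf{[B2]}. For $\PP\in\mathcal P_{m_0}$, $m\in\M$ and $\tau\in(0,1]$,
\begin{align*}
D_{m_0}(\tau)=0,\qquad\rho_m(\PP)^2\leq C\{D_m(\tau)+\tau^\beta\}.
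\end{align*}
\end{lemma}
\begin{proof}
The errors $U-OZ$ and $V-OZ$ involve disjoint coordinates of $N$. They are therefore independent of each other and of $Z$. Cumulants are multilinear, and they vanish when their arguments split into two independent groups. Thus
\begin{align}
(\bC_2)_{ij}=\sum_{l=1}^kO_{il}O_{jl}\,c_{2,l},\qquad(\bC_4)_{ijj'j''}=\sum_{l=1}^kO_{il}O_{jl}O_{j'l}O_{j''l}\,c_{4,l}. \label{tensor}
\end{align}
If $m=m_0$, then $O$ is the identity, and $U_0^{(i)}$ and $V_0^{(j)}$ are independent for $i\neq j$. This proves $D_{m_0}(\tau)=0$.

The entries of $\bC_2$ and $\bC_4$ are polynomials in $\lambda$ of degree at most four. By interpolation,
\begin{align}
\sum_{t\in\mathcal T(\tau)}\frac1t\sup_{0\leq\lambda\leq\bar\alpha}\bigl\{|\bC_2(t,\lambda)|_*+|\bC_4(t,\lambda)|_*\bigr\}\leq CD_m(\tau). \label{interp}
\end{align}
Let $l$ belong to a block. There are $i\neq j$ with $O_{il}O_{jl}\neq0$, since otherwise column $l$ would be a signed coordinate vector and would be linked to no other column. We claim that
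\begin{align}
\varrho_l^2\leq C\{D_m(\tau)+\tau^\beta\}. \label{nonlin}
\end{align}
By orthogonality and \eqref{tensor},
\begin{align*}
\sum_{j',j''}(\bC_4)_{ijj'j''}O_{j'l}O_{j''l}=O_{il}O_{jl}\,c_{4,l},
\end{align*}
so that $|c_{4,l}|\leq C|\bC_4|_*$. If $\varrho_l\leq\varrho_*$, then \eqref{nonlin} follows from Lemma \ref{key} (b) and \eqref{interp}.

If $\varrho_l>\varrho_*$, it suffices to bound the integral in \eqref{D} below by a positive constant, because $\varrho_l\leq C$. Suppose that this integral tends to zero along a sequence in $\mathcal P_{m_0}$ with $\varrho_l>\varrho_*$. By the Arzel\`a--Ascoli theorem, all $k+p$ drifts converge locally uniformly along a subsequence. By Lemma \ref{basic} (a) and dominated convergence, the invariant densities, $\bC_0$ and $\varrho_l$ converge to those of the limiting drifts. In the limit, $U_0^{(i)}$ and $V_0^{(j)}$ are independent. The Darmois--Skitovich theorem \cite[Theorem 3.1.1]{KLR} states that, if two linear forms in finitely many independent variables are independent, then every variable with a non-zero coefficient in both is Gaussian. Hence the limiting $\pi_l$ is Gaussian, and the limiting drift $\pi_l'/(2\pi_l)$ is affine. This contradicts $\varrho_l\geq\varrho_*$ and proves \eqref{nonlin}.

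It remains to compare the slopes. Write $\bC_2=\Diag(y)+E$, where $E$ has zero diagonal. Multiplying by $O$ on the right and using \eqref{tensor}, we get
\begin{align*}
O_{il}(c_{2,l}-y^{(i)})=(EO)_{il}\qquad\text{for all }i,l.
\end{align*}
Following a chain of links gives $|c_{2,l}-c_{2,l'}|\leq C|\bC_2|_*$ for $l$ and $l'$ in the same block. Fix $l'$ in the block and take $a=\alpha_{l'}$, $t=\tau$ and $\lambda=\lambda_\tau(a)$. Lemma \ref{key} (a) and \eqref{interp} yield
\begin{align*}
c\int\{b_l(x)+a(x-\mu_l)\}^2\pi_l(x)\dd x-C\tau^\beta\leq\frac{c_{2,l}}\tau\leq\frac{c_{2,l'}}\tau+CD_m(\tau)\leq\varrho_{l'}^2+CD_m(\tau).
\end{align*}
We apply \eqref{nonlin} to $l'$ and sum over $l$ and the blocks.
\end{proof}

\begin{lemma}\label{estimation}
Under \textbf{[B1]}, \textbf{[B2]} and \textbf{[C]}, for $m\in\M$,
\begin{align*}
\Q-\bS_0=\OP(n^{-1/2}),\qquad\hat D_{m,n}-D_m(\tau_n)=\OP(r_T^2).
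\end{align*}
\end{lemma}
\begin{proof}
For large $n$ we have $h_n\leq1/T$, and therefore
\begin{align}
h_n\leq n^{-1/2}\leq T^{-1},\qquad\tau_n^\beta\asymp(T\tau_n)^{-1/2}\asymp r_T^2. \label{balance}
\end{align}
Write $\dd\X_t=a_t\dd t+\dd\mathbb W_t$, where $\mathbb W$ is a Wiener process with covariance $\bS_0$ and $a_t$ is a Lipschitz function of $(Z_t,N_t)$. By Lemma \ref{basic} (a), the $i$-th increment of $\X$ is that of $\mathbb W$, plus $h_na_{(i-1)h_n}$, plus a term of $L^2$ norm at most $Ch_n^{3/2}$. Hence $\Q-\bS_0$ is the sum of two martingale terms, of $L^2$ norms at most $Cn^{-1/2}$ and $C(h_n/n)^{1/2}$, and a remainder of $L^1$ norm at most $Ch_n$. This proves the first assertion.

The definition of $\hat\theta=\hat\theta_{m,n}$ and \textbf{[B1]} give
\begin{align*}
\chi|\hat\theta-\theta_{m,0}|^2\leq\mathrm F(\bS_0,\bS_m(\hat\theta))\leq\tr\bigl\{(\bS_0^{-1}-\bS_m(\hat\theta)^{-1})(\Q-\bS_0)\bigr\}\leq C|\hat\theta-\theta_{m,0}||\Q-\bS_0|.
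\end{align*}
The Moore--Penrose inverse is smooth at matrices of full column rank, so
\begin{align*}
d_n:=\sum_{j=1}^2|\mathbf R_j(\hat\theta)-\mathbf R_j(\theta_{m,0})|=\OP(T^{-1}).
\end{align*}
Let $\mathbf K_2$ and $\mathbf K_4$ be the stationary cumulant arrays of $(I_{-1}\X,I_1\X)$ and $(I_{-2}\X,I_{-1}\X,I_1\X,I_2\X)$. They are bounded uniformly in $t\leq1$ and $0\leq\lambda\leq4$. Let $\hat{\mathbf K}_2$ and $\hat{\mathbf K}_4$ be their sample versions, and let $\tilde\bC_0$ be the sample version of $\bC_0$ computed with $\theta_{m,0}$. Set
\begin{align*}
\mathcal E_n=\iint|\tilde\bC_0-\bC_0|_*e^{-u^2-w^2}\dd u\dd w+\sum_{t\in\mathcal T(\tau_n)}\frac1t\sum_{\lambda=0}^4\bigl\{|\hat{\mathbf K}_2-\mathbf K_2|+|\hat{\mathbf K}_4-\mathbf K_4|\bigr\}.
\end{align*}
Let $\bar X_n=\OP(1)$ be the average of $|\X_s|$ over the shifts. On $\{d_n\leq1\}$, multilinearity and $|e^{\mathrm ix}-e^{\mathrm iy}|\leq|x-y|$ imply
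\begin{align*}
|\hat D_{m,n}-D_m(\tau_n)|\leq C\mathcal E_n+Cd_n(\tau_n^{-1}+\bar X_n).
\end{align*}
The last term is $\OP(r_T^4)$ by \eqref{balance}.

We bound $\mathcal E_n$ first under the stationary law $\PP_\pi$. Let $Y_s$ be a product of at most four coordinates of the $I_j\X$, shifted by $s$. Each $I_j\X$ differs from the corresponding normalized increment of $\mathbb W$ by $O(\sqrt t)$ in every finite moment norm. Thus $Y_s=Y_s^0+Y_s^1$, where $Y_s^0$ is the product of the normalized Wiener increments and $\E_\pi|Y_s^1|^2\leq Ct$.

The variables $Y_s^0$ and $Y_{s'}^0$ are independent when $|s-s'|\geq4t$. Since $t\geq h_n$, their average has variance at most $Ct/T$. The variable $Y_s^1$ is a functional of $(Z,N)$ on $[s-2,s+2]$, and this product process has spectral gap at least $\omega_0$. Hence
\begin{align*}
|\mathrm{Cov}(Y^1_s,Y^1_{s'})|\leq Cte^{-\omega_0|s-s'|},
\end{align*}
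and the average of the $Y_s^1$ also has variance at most $Ct/T$. Cumulants are polynomials in moments, and the sample moments have bounded moments of all orders. H\"older's inequality therefore gives $\E_\pi|\hat{\mathbf K}_j-\mathbf K_j|\leq C\sqrt{t/T}$ for $j=2,4$. The spectral gap also gives $\E_\pi|\tilde\bC_0-\bC_0|_*\leq CT^{-1/2}$, uniformly in $(u,w)$. Consequently,
\begin{align*}
\E_\pi[\mathcal E_n]\leq CT^{-1/2}+C\sum_{t\in\mathcal T(\tau_n)}(Tt)^{-1/2}\leq Cr_T^2.
\end{align*}
Finally, $\mathcal E_n$ depends only on the path from time $1$ onwards. Lemma \ref{basic} (e) and the Cauchy--Schwarz inequality yield
\begin{align*}
\PP(\mathcal E_n>yr_T^2)\leq C\PP_\pi(\mathcal E_n>yr_T^2)^{1/2}\leq Cy^{-1/2},
\end{align*}
which completes the proof.
\end{proof}

\begin{lemma}\label{filter}
Let $\sigma>0$ and $a,\ell\in(0,1]$. Let $Y=Z+\sigma N$, where $Z$ and $N$ are scalar,
\begin{align*}
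\dd Z_t=\{-Z_t+a\sin(Z_t/\ell)\}\dd t+\dd W_t,\qquad\dd N_t=-N_t\dd t+\dd W'_t,\qquad Z_0=N_0=0,
\end{align*}
and $W$, $W'$ are independent. The Kullback--Leibler divergence of the law of $(Y_t)_{t\leq T}$ from its law for $a=0$ is at most
\begin{align*}
Ca^2\ell^2+CTa^2\bigl(a^2\ell^2+e^{-c/\ell^2}\bigr),
\end{align*}
where $c$ and $C$ depend only on $\sigma$.
\end{lemma}
\begin{proof}
Write $\E_a$ and $\E_0$ for the two expectations. Let $S_t=\sin(Z_t/\ell)$, $\mathcal Y_t=\sigma(Y_s:s\leq t)$ and $\hat S_t=\E_a[S_t|\mathcal Y_t]$. By the innovation theorem \cite[Chapter 7]{LS},
\begin{align*}
\dd Y_t=(-Y_t+a\hat S_t)\dd t+\sqrt{1+\sigma^2}\,\dd\bar W_t
\end{align*}
for a $(\mathcal Y_t)$-Wiener process $\bar W$. Since $\hat S$ is bounded, Girsanov's theorem shows that the divergence equals
\begin{align}
\frac{a^2}{2(1+\sigma^2)}\int_0^T\E_a[\hat S_t^2]\dd t. \label{KL}
\end{align}
We will prove that, for $t\leq1$ and arbitrary non-random $(Z_0,N_0)$,
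\begin{align}
\E_a[\hat S_t^2]\leq C\bigl(a^2\ell^2+e^{-ct/\ell^2}\bigr), \label{short}
\end{align}
with constants independent of the starting point. For $t>1$, adding the path of $(Z,N)$ up to time $t-1$ to the conditioning can only increase $\E_a[\hat S_t^2]$. By the Markov property, the bound \eqref{short} at time $1$ then applies. Integration in \eqref{KL} gives the lemma.

Fix $t\leq1$. For $a=0$, the process $Y'=(\sigma Z-N)/\sqrt{1+\sigma^2}$ is an OU process with unit diffusion coefficient, independent of $Y$, and
\begin{align*}
Z=\frac{Y}{1+\sigma^2}+\frac{\sigma Y'}{\sqrt{1+\sigma^2}}.
\end{align*}
For $s\leq t$, let $\mathcal G_s=\mathcal Y_t\vee\sigma(Y'_u:u\leq s)$. Given $\mathcal G_s$, the variable $Z_t$ is then Gaussian with variance at least $c(t-s)$. Hence
\begin{align}
\bigl|\E_0[S_t|\mathcal G_s]\bigr|\leq e^{-c(t-s)/\ell^2}. \label{phase}
\end{align}
Let
\begin{align*}
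H_s=\exp\Bigl(a\int_0^sS_u(\dd Z_u+Z_u\dd u)-\frac{a^2}2\int_0^sS_u^2\dd u\Bigr)
\end{align*}
be the likelihood ratio of the full paths. It is $\mathcal G_s$-measurable, and its moments of any fixed positive or negative order under $\E_0$ are bounded for $s\leq1$. With $s_j=\max\{t-j\ell^2,0\}$, we have the finite sum
\begin{align*}
H_t=1+\sum_{j:\,s_j>0}(H_{s_j}-H_{s_{j+1}}).
\end{align*}
By Burkholder's inequality, each difference has $L^4$ norm at most $Ca\ell$ under $\E_0$. We multiply the sum by $S_t$ and condition the $j$-th term on $\mathcal G_{s_j}$ before conditioning on $\mathcal Y_t$. By \eqref{phase},
\begin{align*}
\bigl\|\E_0[S_tH_t|\mathcal Y_t]\bigr\|_{L^4}\leq e^{-ct/\ell^2}+Ca\ell\sum_{j\geq0}e^{-cj}.
\end{align*}
Bayes' formula, the Cauchy--Schwarz inequality and Jensen's inequality now give
\begin{align*}
\E_a[\hat S_t^2]=\E_0\biggl[\frac{\E_0[S_tH_t|\mathcal Y_t]^2}{\E_0[H_t|\mathcal Y_t]}\biggr]\leq\bigl\|\E_0[S_tH_t|\mathcal Y_t]\bigr\|_{L^4}^2\,\E_0[H_t^{-2}]^{1/2},
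\end{align*}
which proves \eqref{short}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{lower}}]
Choose $m_1,\dots,m_{M_*}\in\M$ with different structures. For $\ell\in(0,1]$, let $\PP_j\in\mathcal P_{m_j}$ be the mechanism in which all initial values are zero, each coordinate of $N$ has drift $-x$, and each coordinate of $Z$ has drift
\begin{align*}
b^{\ell}(x)=-x+\ell^\beta\sin(x/\ell).
\end{align*}
Both drifts belong to $\mathcal B$ because $K\geq2$. If the sine terms are removed, then $\X$ is the OU process with drift $-x$ and volatility matrix $\bS_0$, started at zero. Its law $\PP_0$ does not depend on $j$.

We remove the sine terms one at a time. Let $w\neq0$ be the $l$-th column of $\mathbf S_0^{-1}\G_{m_j,0}$. Then $\mathbf S_0^{-1}\X$ is the sum of $wZ^{(l)}+N$ and an independent process which is unaffected by the $l$-th removal. The law of $N$ is invariant under rotations. Therefore the component of $wZ^{(l)}+N$ orthogonal to $w$ is unaffected, and it is independent of the component along $w$. The latter, divided by $|w|$, is the process $Y$ of Lemma \ref{filter} with $\sigma=1/|w|$ and $a=\ell^\beta$. By Pinsker's inequality and $e^{-c/\ell^2}\leq C\ell^{2\beta+2}$, the total variation distance between the laws of $(\X_t)_{t\leq T}$ under $\PP_j$ and $\PP_0$ is at most
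\begin{align*}
C\bigl(\ell^{2\beta+2}+T\ell^{4\beta+2}\bigr)^{1/2}.
\end{align*}
Take $\ell=(\kappa'/T)^{1/(4\beta+2)}$ with $\kappa'>0$ so small that this bound is at most $\kappa$ for all large $T$.

By the Riemann--Lebesgue lemma, the distance in $L^2([-1,1])$ from $\sin(x/\ell)$ to the affine functions tends to $1$ as $\ell\to0$. Lemma \ref{basic} (a) thus gives $\varrho_l\geq c\ell^\beta$ for all $l$ and large $T$. If $m$ does not have the structure of $m_j$, then either $m\notin\M$ or there is a block. In both cases,
\begin{align*}
\rho_m(\PP_j)\geq c\ell^\beta=c_\kappa r_T.
\end{align*}
For any rule, there is a $j$ such that the $j$-th structure is selected with $\PP_0$-probability at most $1/M_*$. Its $\PP_j$-probability is then at most $1/M_*+\kappa$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{upper}}]
By Lemma \ref{estimation}, $\Q$ is positive definite with probability tending to one, uniformly in $\mathcal P$. On this event, \eqref{crit} differs by a term common to all models from
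\begin{align*}
\mathrm{IC}(m)=n\min_{\theta\in\Theta_m}\mathrm F(\Q,\bS_m(\theta))+2q_m+r_T^{-2}\hat D_{m,n},
\end{align*}
whose three terms are non-negative. Let $m_0$ be the true model. We have $\mathrm F(Q,\bS_0)\leq C|Q-\bS_0|^2$ for $Q$ near $\bS_0$. Lemmas \ref{population} and \ref{estimation} therefore give
\begin{align*}
\mathrm{IC}(\hat m_n)\leq\mathrm{IC}(m_0)=\OP(1).
\end{align*}
For $m\notin\M$, compactness gives $\min_\theta\mathrm F(Q,\bS_m(\theta))\geq c$ for $Q$ near $\bS_0$. Hence $\hat m_n\in\M$ with probability tending to one, uniformly in $\mathcal P$. On this event, Lemmas \ref{population} and \ref{estimation} and \eqref{balance} yield
\begin{align*}
\rho_{\hat m_n}(\PP)^2\leq C\Bigl\{r_T^2\,\mathrm{IC}(\hat m_n)+\max_{m\in\M}|\hat D_{m,n}-D_m(\tau_n)|+\tau_n^\beta\Bigr\}=\OP(r_T^2).
\end{align*}
The last assertion follows from Proposition \ref{zero}, since there are finitely many models and $r_T\to0$.
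\end{proof}

\begin{thebibliography}{99}
\bibitem{AY} Auddy, A. and Yuan, M. (2023). Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.
\bibitem{SOBI} Belouchrani, A., Abed-Meraim, K., Cardoso, J.-F. and Moulines, E. (1997). A blind source separation technique using second-order statistics. \emph{IEEE Trans. Signal Process.} \textbf{45}, 434--444.
\bibitem{BR} Brutsche, J. and Rohde, A. (2022). Sharp adaptive and pathwise stable similarity testing for scalar ergodic diffusions. arXiv:2203.13776.
\bibitem{Comon} Comon, P. (1994). Independent component analysis, a new concept? \emph{Signal Processing} \textbf{36}, 287--314.
\bibitem{GJ} Glimm, J. and Jaffe, A. (1987). \emph{Quantum Physics: A Functional Integral Point of View}, 2nd ed. Springer.
\bibitem{Hyv} Hyv\"arinen, A. (2001). Blind source separation by nonstationarity of variance: a cumulant-based approach. \emph{IEEE Trans. Neural Networks} \textbf{12}, 1471--1474.
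\bibitem{KLR} Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). \emph{Characterization Problems in Mathematical Statistics}. Wiley.
\bibitem{KU22} Kusano, S. and Uchida, M. (2022). Structural equation modeling with latent variables for diffusion processes based on high-frequency data. arXiv:2210.11677.
\bibitem{KU} Kusano, S. and Uchida, M. (2024). Quasi-Akaike information criterion of structural equation modeling with latent variables for diffusion processes. arXiv:2402.08959.
\bibitem{KU26} Kusano, S. and Uchida, M. (2026). QBIC of SEM for jump-diffusion processes based on high-frequency data. arXiv:2604.12093.
\bibitem{LS} Liptser, R. S. and Shiryaev, A. N. (2001). \emph{Statistics of Random Processes I}, 2nd ed. Springer.
\bibitem{Mac} MacCallum, R. C., Wegener, D. T., Uchino, B. N. and Fabrigar, L. R. (1993). The problem of equivalent models in applications of covariance structure analysis. \emph{Psychological Bulletin} \textbf{114}, 185--199.
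\bibitem{PPS} Papavasiliou, A., Pavliotis, G. A. and Stuart, A. M. (2008). Maximum likelihood drift estimation for multiscale diffusions. arXiv:0806.3248.
\bibitem{SO} Schell, A. and Oberhauser, H. (2023). Nonlinear independent component analysis for discrete-time and continuous-time signals. \emph{Ann. Statist.} \textbf{51}, 487--518.
\bibitem{Shimizu} Shimizu, S., Hoyer, P. O. and Hyv\"arinen, A. (2009). Estimation of linear non-Gaussian acyclic models for latent factors. \emph{Neurocomputing} \textbf{72}, 2024--2027.
\bibitem{Sokol} Sokol, A., Maathuis, M. H. and Falkeborg, B. (2014). Quantifying identifiability in independent component analysis. \emph{Electron. J. Stat.} \textbf{8}, 1438--1459.
\bibitem{Stein} Stein, E. M. (1970). \emph{Topics in Harmonic Analysis Related to the Littlewood--Paley Theory}. Princeton University Press.
\bibitem{Wang} Wang, Y., Wang, W., Li, H., Gong, M. and Zhang, K. (2026). Disentangling continuous-time latent dynamics: identifiability of latent SDEs via diffusion shifts. arXiv:2606.28228.
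\bibitem{Zhang} Zhang, K., Gong, M., Ramsey, J., Batmanghelich, K., Spirtes, P. and Glymour, C. (2017). Causal discovery in the presence of measurement error: identifiability conditions. arXiv:1706.03768.
\end{thebibliography}

\section{Appendix}
\subsection{Proof of Lemma \ref{basic}}\label{appbasic}
\begin{proof}
(a) The definition of $\mathcal B$ gives $-C(1+x^2)\leq2\int_0^xb\leq C-cx^2$, which proves the bounds on $\pi$. The moment bound follows from It\^o's formula and $\mathcal Lx^{2j}\leq C_j-c_jx^{2j}$.

(b) Let $u\in C^1$ have a bounded derivative. Integrating $(xu^2\pi)'$ over $\mathbb R$ gives
\begin{align*}
\frac2K\|xu\|^2\leq(1+2K)\|u\|^2+2\|xu\|\|u'\|,
\end{align*}
so that $\|xu\|\leq C(\|u\|+\|u'\|)$. If $u(0)=0$, part (a) gives $\|u\|^2\leq C_R\|u'\|^2+R^{-2}\|xu\|^2$ for every $R>0$. Taking $R$ large, we obtain $\|u\|\leq C\|u'\|$. For $u\in\mathcal U$, we use $\|u\|\leq\|u-u(0)\|$.

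(c) This follows from $(P_su)'(x)=\E_x[u'(Z_s)\exp\int_0^sb'(Z_y)\dd y]$.

(d) For $2j\leq\beta$, the function $\mathcal L^jf$ belongs to $C^{\beta-2j}$, and it and its derivatives obey uniform polynomial bounds. Such functions lie in the domain of $\mathcal L$ when they are $C^2$, and in the form domain when they are $C^1$. The integral equals $\|\mathcal L^jf\|^2$ if $\beta=2j$, and $\frac12\|(\mathcal L^jf)'\|^2$ if $\beta=2j+1$. Both are bounded by (a).

(e) Reversibility gives $\|p_1(x,\cdot)/\pi\|^2=p_2(x,x)/\pi(x)$. By Girsanov's theorem and It\^o's formula, $p_2(x,x)$ is the Wiener transition density on the diagonal multiplied by the Brownian bridge expectation of $\exp\{-\frac12\int_0^2(b^2+b')\}$. Thus $p_2(x,x)\leq e^K$, and (a) applies.
\end{proof}

\subsection{Proofs of Propositions}
\begin{proof}[\textbf{Proof of Proposition \ref{zero}}]
Let $\rho_m(\PP)=0$. After permuting its rows and columns, $O$ is block diagonal, with one orthogonal matrix for each block and entries $\pm1$ for the other columns. The coordinates of $Z$ in a block are independent OU processes with a common slope, unit diffusion coefficients and non-random initial values. An orthogonal map preserves this property. Hence $(OZ,N)$ satisfies \textbf{[A]} for some $K$, and $\X=\G_{m,0}(OZ)+\mathbf S_0N$ is the required representation.

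Conversely, suppose that Model $m$ generates the law of $\X$. The quadratic variation and \textbf{[B1]} show that $m\in\M$ and that the parameter is $\theta_{m,0}$. By Lemma \ref{basic} (b) and (e), the stationary law of $\X$ is the limit of the laws of its time shifts, so it is the same in both representations. The quantity $D_m(\tau)$ depends only on this law. Lemma \ref{population}, applied to both representations with a common $K$, gives $D_m(\tau)=0$ and $\rho_m(\PP)^2\leq C\tau^\beta$. We let $\tau\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{fixed}}]
The drifts are Lipschitz, so the law of $(Z,N)$ on $[0,T]$ is equivalent to the Wiener measure with the same starting point \cite[Chapter 7]{LS}. Under both $\PP$ and $\PP'$, the law of $\X$ on $[0,T]$ is therefore equivalent to that of a Wiener process with covariance $\bS_0$ started at $\X_0$. The conclusion follows from absolute continuity.
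\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{classical}}]
We use the mechanisms $\PP_j$ from the proof of Theorem \ref{lower}.

(a) Take $\ell=1$. The drifts are odd and the initial values are zero, so $\X$ has mean zero. Moreover,
\begin{align*}
\E[\X_s\X_t^\top]=(\bS_0-\mathbf S_0^2)\,\E[Z_s^{(1)}Z_t^{(1)}]+\mathbf S_0^2\,\E[N_s^{(1)}N_t^{(1)}]
\end{align*}
does not depend on $j$. Since the drift of $Z^{(l)}$ is not affine, $\varrho_l>0$ for all $l$.

(b) The invariant density for $b^\ell$ is proportional to $e^{-x^2}f(x/\ell)$, where $f(y)=\exp(-2\ell^{\beta+1}\cos y)\geq e^{-2}$. The Fourier coefficients of $f$ satisfy $\sum_j|\hat f_j|\leq e^2$. Let $Z$ and $N$ be independent $\mathcal N(0,1/2)$ variables, and let $Y=Z+\sigma N$. Given $Y$, the variable $Z$ is Gaussian with a fixed positive variance. Hence
\begin{align*}
\bigl|\E[f(Z/\ell)|Y]-\hat f_0\bigr|\leq e^2e^{-c/\ell^2}.
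\end{align*}
When $Z$ is given the perturbed density, the likelihood ratio of $Y$ is $\E[f(Z/\ell)|Y]/\E[f(Z/\ell)]$, which differs from $1$ by at most $Ce^{-c/\ell^2}$. Changing one coordinate at a time as before, we find that the $n$ draws under each $\PP_j$ are within total variation distance $Cne^{-c/\ell^2}$ of a common Gaussian law. We take $\ell^2=c/(2\log n)$ and conclude as in the proof of Theorem \ref{lower}.
\end{proof}
\end{document}
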